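# A Short Proof that Decomposable Priors for Tree Belief Networks Are Dirichlet

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Meilă and Jaakkola that likelihood equivalence, parameter independence and parameter modularity force a prior over tree parameters to be a product of Dirichlet distributions with consistent hyperparameters. The proof rests on two observations about the probability table of one edge. First, seeing a data point in one cell multiplies the predictive probabilities of all other cells by a common factor. Second, two data points can be processed in either order. Together these determine every moment of the table, with no functional equation to solve and no need for a density. We also derive the closed form of the posterior, so that the whole argument for tractable Bayesian learning of trees is self-contained.

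## 1 Introduction

Exact Bayesian learning of a tree belief network takes polynomial time when the prior is *decomposable*. This was shown by [Meilă and Jaakkola, 2000], called MJ below. Their sum over structures is handled by the classical matrix tree theorem. Their main theorem (MJ, Theorem 5) concerns the parameters: under assumptions adapted from [Heckerman et al., 1995], the prior must be a product of Dirichlet distributions, specified by one table of counts per edge.

The difficulty is already present for a single edge, where the statement is the characterization of the Dirichlet distribution due to [Geiger and Heckerman, 1997]. They write a functional equation for the densities, show that its solutions are smooth, and reduce it to differential equations. Later, [Bobecka and Wesołowski, 2009] removed the density assumption by working with moments, and [Massam and Wesołowski, 2016] extended the moment method to decomposable graphs, including trees.

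Here we prove the single edge case from scratch by following a posterior mean through two observations. Apart from elementary properties of independence and of the Dirichlet integral, we use one fact: a distribution with bounded support is determined by its moments.

Section 2 fixes the notation and section 3 recalls priors over structures. Section 4 contains the main theorem, its proof, and a comparison with earlier arguments. Section 5 derives the posterior, and section 6 concludes.

## 2 Tree distributions and Dirichlet moments

Let $V=\{1,\dots,n\}$ be a set of $n\ge2$ variables, where $v$ takes $r_v\ge 2$ values.[^1] A *structure* $E$ is the edge set of a spanning tree on $V$. Choosing a root $o$ and orienting the edges away from it gives a *directed structure* $\overline E$. A tree distribution with structure $E$ can be written, for any choice of root, as

$$T(x)=\theta_o(x_o)\prod_{u\to v\,\in\,\overline E}\theta_{v|u}(x_v|x_u). \tag{1}$$

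Here $\theta_v$ and $\theta_{uv}$ denote the marginals of $T$, and $\theta_{v|u}(j|i)=\theta_{uv}(ij)/\theta_u(i)$. We write $\theta_{\overline E}$ for the parameters appearing in (1).

[^1]: These conditions are tacit in MJ. For a single variable, or for a pair in which one variable is constant, the assumptions below do not restrict the prior.

**Dirichlet moments.** Averages are written $\langle\cdot\rangle$. For vectors or tables indexed by cells $c$, let $|k|=\sum_c k_c$ and $\theta^k=\prod_c\theta_c^{k_c}$, and let $e_c$ be the indicator of cell $c$. The Dirichlet distribution $D(\alpha)$, $\alpha>0$, has density $D(\theta;\alpha)\propto\prod_c\theta_c^{\alpha_c-1}$ on the probability simplex. With at least two cells, distinct $\alpha$ give distinct distributions. The moments are

$$\langle\theta^k\rangle=M(\alpha,k)=\frac{\Gamma(|\alpha|)}{\Gamma(|\alpha|+|k|)}\prod_c\frac{\Gamma(\alpha_c+k_c)}{\Gamma(\alpha_c)}. \tag{2}$$

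Hence a positive random probability vector $\theta$ has distribution $D(\alpha)$ if and only if, for all cells $c$ and all integer $k\ge0$,

$$\frac{\langle\theta^{k+e_c}\rangle}{\langle\theta^k\rangle}=\frac{\alpha_c+k_c}{|\alpha|+|k|}. \tag{3}$$

**Splitting a table.** If $\alpha,k$ are tables with rows $\alpha_i,k_i$ and vectors of row sums $\alpha_+,k_+$, then cancellation in (2) gives

$$M(\alpha,k)=M(\alpha_+,k_+)\prod_i M(\alpha_i,k_i). \tag{4}$$

The right side is the $k$-th moment of a table whose vector of row sums is $D(\alpha_+)$ and whose normalized rows are $D(\alpha_i)$, all independent. A $D(\alpha)$ table therefore splits in exactly this way.

## 3 Decomposable priors over structures

A decomposable prior over structures has the form

$$P_0(E)=\frac1Z\prod_{uv\in E}\beta_{uv},\qquad \beta_{uv}=\beta_{vu}\ge0. \tag{5}$$

The edges with $\beta_{uv}>0$ form the *support graph*. Its spanning trees are the structures that can occur, and we call them *admissible*. The following form of Kirchhoff's theorem is needed only in section 5. We include a standard proof.

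**Theorem 1 (Matrix tree theorem)** *Let $Q(\beta)$ be the matrix indexed by $1,\dots,n-1$ with $Q_{uv}=-\beta_{uv}$ for $u\ne v$ and $Q_{vv}=\sum_{u\in V\setminus\{v\}}\beta_{uv}$. Then $\sum_E\prod_{uv\in E}\beta_{uv}=\det Q(\beta)$.*

**Proof.** Let $\varepsilon_1,\dots,\varepsilon_{n-1}$ be the unit row vectors and put $\varepsilon_n=0$. Row $v$ of $Q(\beta)$ is $\sum_{u\neq v}\beta_{uv}(\varepsilon_v-\varepsilon_u)$. By multilinearity,

$$\det Q(\beta)=\sum_\pi\ \det\big[\varepsilon_v-\varepsilon_{\pi(v)}\big]_{v<n}\ \prod_{v<n}\beta_{v\pi(v)},$$

where $\pi$ assigns to each $v<n$ a vertex $\pi(v)\ne v$. If $\pi$ has a cycle, the rows on the cycle sum to zero and the determinant vanishes. Otherwise $\pi$ is the parent map of a spanning tree rooted at $n$, and each spanning tree arises once. Listing parents before children then makes the matrix triangular with unit diagonal. ∎

## 4 Decomposable priors over parameters

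Each admissible directed structure carries a prior $P_0(\theta_{\overline E}\mid\overline E)$. The assumptions of MJ are as follows.

**Assumption 1 (Likelihood equivalence)** *All choices of root for a structure $E$ induce, through (1), the same distribution of $T$.*

**Assumption 2 (Parameter independence)** *Given $\overline E$, the root vector $\theta_o$ and the vectors $\theta_{v|u}(\cdot|i)$, for $u\to v\in\overline E$ and $1\le i\le r_u$, are mutually independent.*

**Assumption 3 (Parameter modularity)** *The distribution of $\theta_{v|u}$ does not vary among the directed structures containing $u\to v$.*

**Assumption 4 (Connectivity)** *Any two variables are joined by a path in the support graph.*

MJ express assumption 1 by the change of variables formula for densities. Assumption 2 is global and local independence as in [Heckerman et al., 1995]. MJ include the root by treating it as the child of a one-valued parent.

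Call the prior *nondegenerate* if, given any admissible $E$, the entries $\theta_{uv}(ij)$ with $uv\in E$ are almost surely positive and none is almost surely constant. MJ assume a positive density. Any prior with a density is nondegenerate, since each entry is a nonconstant polynomial in the free parameters and so has level sets of measure zero. The next statement therefore contains their Theorem 5.

**Theorem 2 (Main theorem)** *Let a nondegenerate prior satisfy assumptions 1–4. Then there are numbers $N'_{uv}(ij)=N'_{vu}(ji)>0$ for all edges $uv$ of the support graph, together with numbers $N'_v(j)$ and $N'$, such that*

$$\sum_i N'_{uv}(ij)=N'_v(j),\qquad \sum_j N'_v(j)=N', \tag{6}$$

*and, for every admissible directed structure $\overline E$ with root $o$,*

$$P_0(\theta_{\overline E}\mid\overline E)=D(\theta_o;N'_o)\prod_{u\to v\,\in\,\overline E}\ \prod_{i=1}^{r_u}D\big(\theta_{v|u}(\cdot|i);\,N'_{uv}(i\,\cdot)\big). \tag{7}$$

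We begin with one edge.

**Lemma 3** *Let $\theta=(\theta_{ij})$ be a random $r\times s$ probability table, $r,s\ge2$, whose entries are almost surely positive, with none almost surely constant. Put $R_i=\sum_j\theta_{ij}$ and $A_i(j)=\theta_{ij}/R_i$. Suppose that the vectors $R,A_1,\dots,A_r$ are mutually independent, and that the same holds for the transposed table. Then $\theta$ is Dirichlet.*

**Proof.** For a table of counts $k$, let $\langle f\rangle_k=\langle f\,\theta^k\rangle/\langle\theta^k\rangle$ be the posterior average, and let $p(k)=\langle\theta\rangle_k$. For cells $a,c$ define

$$\rho_k(a,c)=\frac{p_a(k+e_c)}{p_a(k)}=\frac{\langle\theta_a\theta_c\rangle_k}{\langle\theta_a\rangle_k\langle\theta_c\rangle_k}. \tag{8}$$

This is positive and symmetric in $a$ and $c$.

*Step 1: $\rho_k(a,c)$ has the same value for all $a\neq c$.* The likelihood $\theta^k=R^{k_+}\prod_iA_i^{k_i}$ factors, so $R,A_1,\dots,A_r$ remain independent under the posterior. If $a$ and $c$ lie in different rows $i$ and $i'$, the factors involving $A_i$ and $A_{i'}$ cancel from (8), leaving

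$$\rho_k(a,c)=\frac{\langle R_iR_{i'}\rangle_k}{\langle R_i\rangle_k\langle R_{i'}\rangle_k}.$$

Thus $\rho_k(\cdot,c)$ is constant on each row that misses $c$, and likewise on each column that misses $c$. Every such row meets every such column, and together they cover all cells but $c$. So for $a\ne c$ the value $\rho_k(a,c)$ depends only on $c$; call it $g(c)$. Symmetry gives $g(a)=g(c)$. Write $\rho_k$ for the common value.

*Step 2: one observation.* The table $p(k+e_c)$ agrees with $\rho_k\,p(k)$ outside $c$ and sums to one, so

$$p(k+e_c)=\rho_k\,p(k)+(1-\rho_k)\,e_c .$$

Since $\theta^k>0$, the entry $\theta_c$ remains nonconstant under the posterior. Hence $p_c(k+e_c)=\langle\theta_c^2\rangle_k/\langle\theta_c\rangle_k>p_c(k)$, which forces $\rho_k<1$. The positive table $\alpha(k)=\frac{\rho_k}{1-\rho_k}\,p(k)$ then satisfies, for all $k$ and $c$,

$$p(k)\propto\alpha(k),\qquad p(k+e_c)\propto\alpha(k)+e_c. \tag{9}$$

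*Step 3: two observations.* Fix $k$. By (9), for each $c$ there is a number $t_c>0$ with $\alpha(k)+e_c=t_c\,\alpha(k+e_c)$. Take $a\neq c$. Then $p(k+e_c+e_a)$ is proportional to $\alpha(k+e_c)+e_a$ and also to $\alpha(k+e_a)+e_c$. Multiplying these by $t_c$ and $t_a$ respectively gives

$$\alpha(k)+e_c+t_c\,e_a\ \propto\ \alpha(k)+e_a+t_a\,e_c .$$

The two sides have the same positive entry at any third cell, so they are equal, and $t_c=1$. Thus $\alpha(k+e_c)=\alpha(k)+e_c$ for all $k$ and $c$, and so $p(k)\propto\alpha(0)+k$. This is (3) with $\alpha=\alpha(0)$. ∎

**Proof of Theorem 2.** Fix an admissible $E$ and an edge $uv\in E$. By assumption 1, we may root $E$ at $u$ or at $v$ without changing the distribution of $\theta_{uv}$. Assumption 2 for these two roots gives the two independence hypotheses of lemma 3. Hence, given $E$, the table $\theta_{uv}$ is $D(N'_{uv})$ for some positive table $N'_{uv}$, whose transpose is $N'_{vu}$.

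By (4), $\theta_{v|u}(\cdot|i)$ is $D(N'_{uv}(i\,\cdot))$, while $\theta_u$ and $\theta_v$ are Dirichlet with the row and column sums of $N'_{uv}$ as parameters. In particular, the distribution of $\theta_{v|u}$ determines $N'_{uv}$. By assumption 3, $N'_{uv}$ therefore does not depend on $E$.

In a connected graph, any one or two edges extend to a spanning tree. So $N'_{uv}$ is defined for every support edge, and any two support edges $uv$, $wv$ lie in a common admissible $E$. Given that $E$, both $\sum_iN'_{uv}(i\,\cdot)$ and $\sum_lN'_{wv}(l\,\cdot)$ are the Dirichlet parameter of $\theta_v$, so they are the same vector $N'_v$. Along each support edge $|N'_u|=|N'_{uv}|=|N'_v|$, so by connectivity these totals have a common value $N'$. This proves (6).

We have now found the distribution of every vector in assumption 2, and their independence gives (7). ∎

**Relation to earlier proofs.** The statement of lemma 3 is not new. It is due to [Geiger and Heckerman, 1997] for positive densities and appears without densities in [Bobecka and Wesołowski, 2009]; see also [Ramamoorthi and Sangalli, 2007]. The idea of using moments comes from this line of work. In terms of moments, the hypotheses read

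$$F(\text{row sums of }k)\prod_i f_i(\text{row } i\text{ of }k)=G(\text{column sums of }k)\prod_j g_j(\text{column }j\text{ of }k).$$

Like its counterpart for densities, this is an equation in $r+s+2$ unknown multivariate functions. The proof above avoids solving for them. Independence is used once, on the second moments of a fixed posterior, where it leaves a single unknown number $\rho_k$. The rest is a comparison of three coordinates, and tables of all sizes are treated alike.

Two other ingredients have a history. That parameter independence survives complete observations goes back to [Spiegelhalter and Lauritzen, 1990]. The ratio (8) is the *relevance quotient* of [Costantini, 1979], who postulated its invariance in order to derive the predictive rule (3), in the tradition of Johnson and Carnap (see [Zabell, 1982]). Steps 2 and 3 are a compact version of that derivation. What we have not seen elsewhere is step 1, which obtains the postulate directly from parameter independence and so makes this short route available.

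## 5 Bayesian learning with the resulting priors

Let $\mathcal D$ consist of $N$ complete observations drawn independently from $T$, with count tables $N_v$ and $N_{uv}$. For vertices $v$ and support edges $uv$ put

$$L_v=M(N'_v,N_v),\qquad L_{uv}=M(N'_{uv},N_{uv}),\qquad W_{uv}=\frac{L_{uv}}{L_uL_v}.$$

Let $\beta W$ denote the edgewise product, taken to be zero outside the support graph.[^2]

[^2]: The weights printed in equation (28) of MJ lack the denominator $L_uL_v$. It is needed, because its product over $E$ depends on the vertex degrees. The weights used here agree with those of [Schwaller et al., 2015].

**Corollary 4** *Under the prior (5), (7), the posterior has the same form, with $N'_{uv}+N_{uv}$ in place of $N'_{uv}$ and $\beta W$ in place of $\beta$. Moreover,*

$$P(E\mid\mathcal D)=\frac{\prod_{uv\in E}\beta_{uv}W_{uv}}{\det Q(\beta W)},\qquad P(\mathcal D)=\frac{\det Q(\beta W)}{\det Q(\beta)}\prod_{v\in V}L_v. \tag{10}$$

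**Proof.** Multiplying (7) by the likelihood adds the observed counts to the Dirichlet parameters, and the sums again satisfy (6). Integrating factor by factor and using (4), we get

$$P(\mathcal D\mid\overline E)=L_o\prod_{u\to v\,\in\,\overline E}\frac{L_{uv}}{L_u}=\prod_{v\in V}L_v\prod_{uv\in E}W_{uv}, \tag{11}$$

since every vertex but the root has exactly one incoming edge. Now multiply by (5) and sum over $E$ using theorem 1. ∎

By (3), each $L_v$ and $L_{uv}$ can be updated in constant time per observation. The posterior therefore costs $\mathcal O(n^2N+n^2r_{\max}^2+n^3)$ arithmetic operations, where $r_{\max}=\max_v r_v$. The predictive probability of a new point is a ratio of two values of $P(\mathcal D)$.

## 6 Discussion

The Dirichlet form of a decomposable prior comes from a simple constraint on how it learns. Parameter independence for the two orientations of an edge prevents an observation from changing the odds between any two other cells. Since the order of the data is irrelevant, the prior must then learn by adding counts to a fixed table. Modularity and connectivity serve only to make the tables of different structures and edges agree.

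Theorem 2 also describes the class of priors exactly. Take any positive tables satisfying (6) and define priors by (7), so that assumptions 2 and 3 hold. As $\mathcal D$ varies, (11) lists all moments of the vector $(T(x))_x$. They do not involve the root, so assumption 1 holds as well.

## References

[Bobecka and Wesołowski, 2009] K. Bobecka and J. Wesołowski. Moments method approach to characterizations of Dirichlet tables through neutralities. *Publicationes Mathematicae Debrecen* 74.

[Costantini, 1979] D. Costantini. The relevance quotient. *Erkenntnis* 14.

[Geiger and Heckerman, 1997] D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics* 25, 1344–1369. Conference version: arXiv:1302.4949.

[Heckerman et al., 1995] D. Heckerman, D. Geiger and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning* 20, 197–243.

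[Massam and Wesołowski, 2016] H. Massam and J. Wesołowski. A new prior for discrete DAG models with a restricted set of directions. *Annals of Statistics* 44. arXiv:1412.0972.

[Meilă and Jaakkola, 2000] M. Meilă and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3875.

[Ramamoorthi and Sangalli, 2007] R. V. Ramamoorthi and L. M. Sangalli. On a characterization of Dirichlet distribution. In *Bayesian Statistics and its Applications*.

[Schwaller et al., 2015] L. Schwaller, S. Robin and M. Stumpf. A closed-form approach to Bayesian inference in tree-structured graphical models. arXiv:1504.02723.

[Spiegelhalter and Lauritzen, 1990] D. Spiegelhalter and S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20, 579–605.

[Zabell, 1982] S. L. Zabell. W. E. Johnson's "sufficientness" postulate. *Annals of Statistics* 10.
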